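# The entropy cost of McDiarmid's inequality for hierarchy-difference-bounded functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function of $n$ independent variables is hierarchy-difference-bounded if the sample space splits into $k$ cells inside each of which it has bounded differences. Wu and Zhang proved that such a function concentrates around its conditional expectation when the cells are boxes. We ask how much further an arbitrary partition must be refined to restore concentration. We show that a refinement of entropy $O(n\log k/\theta)$ recovers a fraction $1-\theta$ of McDiarmid's exponent, and that this order is optimal. The upper bound follows from a result for dependent variables: every law on a finite product space has such a partition, with entropy linear in its dual total correlation. This sharpens Austin's decomposition theorem and removes its dependence on the alphabet.

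## 1 Introduction

McDiarmid's inequality [1] requires one difference bound per coordinate, valid on the whole sample space. Wu and Zhang [2] relaxed this requirement. They cut the space into cells $A_1,\dots,A_k$ of probabilities $p_1,\dots,p_k$, and ask that a change of coordinate $i$ move $f$ by at most $c_{ij}$ when both points lie in $A_j$. Between cells, $f$ may jump freely.

Their concentration theorem, however, concerns a special partition (their Condition 1). Each coordinate is cut into $k$ pieces, and one conditions on the resulting $k^n$ boxes. This preserves independence and reveals at most $n\log k$ nats. For a general partition, conditioning on the cell may give no concentration at all. *How much more must be revealed to get McDiarmid's inequality back?*

**Main results.** We work with finite alphabets, and no constant depends on their sizes. Fix $0<\theta<1$ and $\gamma>1/\theta$, and put $c_*=\max c_{ij}$. Theorem 2 gives a refinement $\mathcal B$ of entropy at most $\gamma n\log k+K(\theta,\gamma)$ such that, for all such $f$ and all $t\ge0$,

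$$
\mathrm P\big(|f-\mathrm E(f|\mathcal B)|\ge t+8c_*\big)\le 2\sum_{j=1}^k p_j\exp\Big(-\frac{2(1-\theta)t^2}{\sum_i c_{ij}^2}\Big).\tag{1}
$$

Theorem 3 shows that entropy of order $n\log k/\theta$ can be necessary. The upper bound is deduced from Theorem 1, which assumes no independence.

**Motivation.** A learning algorithm is often stable only while some discrete choice, such as a selected support, stays unchanged. That choice depends on all samples jointly, so its level sets are rarely boxes.

**Outline.** Sections 2 and 3 cover earlier work and notation. Section 4 gives two examples and the assumptions. Section 5 contains the proofs, Section 6 gives applications, and Section 7 concludes.

## 2 Related Work

Kutin [3] and Warnke [4] allow large differences on a rare set, but keep a worst-case bound there. The extension arguments of Combes [5] and of Bobkov, Nayar and Tetali [6] need a Lipschitz bound between *all* pairs of points of a set. When the set is not a box, this can be much stronger than a bound between neighbours (Example 1).

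The closest result is due to Austin [7]. A law satisfies $T(\kappa,r)$ if $\log \mathrm Ee^{\kappa(f-\mathrm Ef)}\le\kappa r$ for every $f$ that is 1-Lipschitz in the normalized Hamming metric. Write $\mathrm{TC}=\sum_iH(X_i)-H(X)$. For $\varepsilon,r>0$, his Theorem C gives a partition into at most $Ce^{C\cdot\mathrm{TC}}$ cells. All of them satisfy $T(\kappa n,r)$, except one of mass below $\varepsilon$. Here $C$ and $\kappa$ depend on $\varepsilon$ and $r$. He also proves a version for mixtures in terms of dual total correlation.

These results control deviations above a fixed $r$, whereas McDiarmid's scale is $n^{-1/2}$. Theorem C also requires $n$ to be large in terms of the alphabet, and Austin leaves open whether this is needed. Other decompositions give components that are close to products on average [8], or have small average covariance [9].

Theorem 1 works at McDiarmid's scale with nearly his constant. It has no exceptional cell and needs difference bounds only between neighbours. Corollary 1 settles the question about the alphabet.

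Several ideas are borrowed. Using dual total correlation as a potential, and removing cells one at a time, come from [7]. Lemma 1 uses the link between convex envelopes and entropy inequalities found in [10]. Lemma 2 is the usual Herbst argument [11]. The smoothing in Lemma 4 is a variant of the proximal step of [12].

## 3 Notations and Definitions

■ Let $\Omega=\prod_{i=1}^n\Omega_i$ be finite, and let $x_{-i}$ be $x$ without coordinate $i$. A *line in direction $i$* is obtained by fixing $x_{-i}$. Points of probability zero are ignored, and logarithms are natural. The law $\rho$ conditioned on $B$ is $\rho_B$, and $H(\mathcal B)$ is the entropy of a partition.

■ For $\pi\ll\rho$, let $D(\pi\|\rho)$ be the relative entropy, and set

$$
\mathcal E(\pi\|\rho)=\sum_{i}\sum_x\pi(x)\log\frac{\pi(x_i|x_{-i})}{\rho(x_i|x_{-i})}.
$$

The chain rule gives $0\le\mathcal E\le nD$.

**Definition 1 (Dual total correlation [13])** For $X\sim\nu$, set $\mathrm{DTC}(\nu)=H(X)-\sum_iH(X_i|X_{-i})$. This is nonnegative and vanishes for product laws.

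**Definition 2 ($a$-tensorizing; see [14])** A law $\rho$ is $a$-tensorizing if $aD(\pi\|\rho)\le\mathcal E(\pi\|\rho)$ for all $\pi\ll\rho$.

**Definition 3 (Difference-bounded on a set)** A function $f$ is difference-bounded by $(c_i)$ on $A$ if $|f(x)-f(y)|\le c_i$ whenever $x,y\in A$ differ only in coordinate $i$.

We use three standard facts.

■ A mixture $\pi=\sum_wp_w\pi_w$ defines a pair $(X,W)$ with $X\sim\pi_w$ given $W=w$. Put $I=I(X;W)$ and $I^-=\sum_iI(X_i;W|X_{-i})$. For $\pi\ll\rho$,

$$
\sum_wp_wD(\pi_w\|\rho)=I+D(\pi\|\rho),\qquad \sum_wp_w\mathcal E(\pi_w\|\rho)=I^-+\mathcal E(\pi\|\rho),\tag{2}
$$

$$
I-I^-=\mathrm{DTC}(\pi)-\sum_wp_w\mathrm{DTC}(\pi_w).\tag{3}
$$

■ The information density $\iota=\log\frac{\mathrm P(U|W)}{\mathrm P(U)}$ of a pair $(U,W)$ satisfies $\mathrm Ee^{-\iota}\le1$. Hence

$$
\mathrm P(\iota<\log u)\le u,\qquad \mathrm E\iota^+\le I(U;W)+1.\tag{4}
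$$

■ If $\mathrm P(|Y|\ge t+t_0)\le2e^{-\alpha t^2}$ for all $t\ge0$, then integrating the tail gives, for $\lambda>0$,

$$
\log\mathrm Ee^{\lambda Y}\le\lambda t_0+\frac{\lambda^2}{4\alpha}+\log\Big(1+\frac{4\lambda}{\sqrt\alpha}\Big).\tag{5}
$$

## 4 Addressing the Limitations of Product Partitions

### 4.1 Limitations in two cases

**Example 1** Give $\mathbb Z_k^n$ the uniform law and partition it by the value of $\sum_ix_i$. No cell contains two neighbours, so every function is difference-bounded on every cell, with any constants. Applying (1) to large multiples of the indicator of a point, with $t$ large, shows that each point must be a cell of $\mathcal B$. Thus $H(\mathcal B)=n\log k$.

**Example 2** Partition $\mathbb Z_q^n$ into $A_1=\{\sum_ix_i=0\}$ and its complement. The same argument forces each of the $q^{n-1}$ points of $A_1$ to be a cell.

**Note 1** By Example 2, the number of cells of $\mathcal B$ has no bound in terms of $n$ and $k$. We therefore measure $\mathcal B$ by its entropy.

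### 4.2 Assumptions

**Assumption 1 (Arbitrary law)** The law $\nu$ on $\Omega$ has support $A$, and $c_1,\dots,c_n>0$ are given. Put $\sigma^2=\sum_ic_i^2$ and $c_*=\max_ic_i$.

**Assumption 2 (Arbitrary partition)** The law $\mathrm P$ is a product law on $\Omega$. The sets $A_1,\dots,A_k$ partition $\Omega$, with $p_j=\mathrm P(A_j)$, and constants $c_{ij}>0$ are given. As in [2], $f$ is *hierarchy-difference-bounded* if it is difference-bounded by $(c_{ij})_i$ on each $A_j$.

## 5 Extensions of McDiarmid's Inequality

We first write a law as a mixture of tensorizing laws, and then turn the mixture into a partition.

In the lemmas, Assumption 1 holds with $\sigma=1$, and all laws are supported in $A$. Let $d$ be the shortest-path distance in $A$, where a move in direction $i$ has length $c_i$. It may be infinite. A function is difference-bounded on $A$ exactly when it is 1-Lipschitz for $d$.

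**Lemma 1** For $0<a<1$, every law $\pi$ is a finite mixture of $a$-tensorizing laws with $I^-\le aI$. In particular, $I\le\mathrm{DTC}(\pi)/(1-a)$.

**Proof** The function $F(\rho)=aH_\rho(X)-\sum_iH_\rho(X_i|X_{-i})$ is continuous on a simplex, so the convex hull of its graph is compact. Hence some finite mixture representing $\pi$ minimizes

$$
\sum_wp_wF(\pi_w)=F(\pi)+I^--aI.
$$

Comparison with the trivial mixture gives $I^-\le aI$, and (3) then bounds $I$.

Let $\rho$ be a component of positive weight, and let $\tau\ll\rho$. For small $u>0$, write $\rho=u\tau+(1-u)\rho_u$ with $\rho_u$ a law. Splitting $\rho$ in this way cannot lower the minimum. So by (2),

$$
u\big[\mathcal E(\tau\|\rho)-aD(\tau\|\rho)\big]+(1-u)\big[\mathcal E(\rho_u\|\rho)-aD(\rho_u\|\rho)\big]\ge0.
$$

The second bracket is $O(u^2)$, because $D(\rho_u\|\rho)=O(u^2)$. Divide by $u$ and let $u\to0$. ∎

**Lemma 2** Let $\phi$ be 1-Lipschitz on the support of $\rho$, let $\lambda>0$, and let $\pi\propto e^{\lambda\phi}\rho$. Then $\mathcal E(\pi\|\rho)\le\lambda^2/8$. If $\rho$ is $a$-tensorizing with $a>0$, then $d$ is finite on its support, and

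$$
\log\mathrm E_\rho e^{\lambda(\phi-\mathrm E_\rho\phi)}\le\lambda^2/(8a).
$$

**Proof** On a line in direction $i$, the function $\phi$ has variance at most $c_i^2/4$ under any law. The relative entropy of the tilted conditional law is therefore at most $\int_0^\lambda uc_i^2/4\,du=\lambda^2c_i^2/8$. Summing over $i$ gives the first claim.

Now let $\rho$ be $a$-tensorizing, and put $\Lambda(\lambda)=\log\mathrm E_\rho e^{\lambda\phi}$. Then $(\Lambda/\lambda)'=D(\pi\|\rho)/\lambda^2\le1/(8a)$, and integration gives the moment bound. Finally, a connected component $C$ of the support has $\mathcal E(\rho_C\|\rho)=0$, so $\rho(C)=1$. ∎

The next lemma says that a point carrying a fair share of a small ball must be heavy.

**Lemma 3** Let $\rho$ be $a$-tensorizing, let $z$ lie in its support, and let $U=\{x:d(x,z)\le r+c_*\}$ with $r>0$. If $\rho(U)\le e^L\rho(z)$, then

$$
\log\frac1{\rho(z)}\le L+\frac{12(L+2)^2}{ar^2}.
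$$

**Proof** Put $\lambda=(L+2)/r$, $u=\lambda(r-d(\cdot,z))^+$ and $g=(e^{u/2}-1)^2$. Consider a line in direction $i$, restricted to the support of $\rho$, on which $g$ is not identically zero. It lies in $U$, and $u$ varies on it by at most $\delta=\lambda c_i$. Let $\mathrm E_i$ be the conditional expectation on this line. For every $m>0$,

$$
\mathrm{Ent}_i\,g:=\mathrm E_i\big[g\log(g/\mathrm E_ig)\big]\le\mathrm E_i\big[g\log(g/m)-g+m\big].
$$

If $\delta>1$, take $m=\min e^u$ over the line. Since $g\le e^u\le me^\delta$, the last integrand is at most $(\delta+1)e^u\le2\delta^2e^u$. If $\delta\le1$, take $m=\max g$. The integrand is then at most

$$
(m-g)^2/m\le4(\sqrt m-\sqrt g)^2\le\delta^2e^{u+\delta}\le3\delta^2e^u.
$$

Summing over lines and directions gives $\sum_i\mathrm E_\rho\mathrm{Ent}_i\,g\le3\lambda^2\int_Ue^u\,d\rho$.

We have $e^u\le2g+2$. Also $g(z)\ge e^L$, so $\rho(U)\le\mathrm E_\rho g$. The law $\pi\propto g\rho$ therefore satisfies

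$$
\mathcal E(\pi\|\rho)=\frac{\sum_i\mathrm E_\rho\mathrm{Ent}_i\,g}{\mathrm E_\rho g}\le12\lambda^2.
$$

It is supported in $U$, so $\log(1/\rho(U))\le D(\pi\|\rho)\le12\lambda^2/a$. ∎

We can now find a well-concentrated subset inside any set that is not too small. Below, $K$ denotes constants depending only on $a,b,\varepsilon$.

**Lemma 4** Let $0<b<a<1$, $0<\varepsilon\le1/10$ and $L\ge1$. Let $\rho$ be $a$-tensorizing, and let $T$ be a subset of its support with $\rho(T)\ge e^{-L}$. Then there are a set $B\subset T$ with $\rho(B)\ge e^{-KL^4}$, a $b$-tensorizing law $\tau$, and a random pair $(X',Y')$ such that

$$
Y'\sim\rho_B,\qquad \mathrm{Law}(X')\le\frac{1+\varepsilon}{1-3\varepsilon}\,\tau,\qquad d(X',Y')\le4c_*+5\varepsilon.
$$

**Proof** Set

$$
\lambda=\frac{2L}{\varepsilon^2},\qquad \zeta=\frac1\varepsilon\Big(1+\frac{\lambda^2}{8(a-b)}\Big),\qquad R=e^{\zeta+2L},\qquad N=\frac R{\varepsilon^2}.
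$$

Note that $\log N\le KL^2$.

*Step 1: clusters.* Call a nonempty set $G\subset T$ a *cluster* if its diameter is at most $4(c_*+\varepsilon)$ and each of its points has mass at most $\rho(G)/N$. Fix a maximal family of disjoint clusters, with union $T_1$.

Suppose that $\rho(T\setminus T_1)\ge e^{-L}/2$. Repeatedly select a heaviest remaining point $z$ of $T\setminus T_1$, and delete all remaining points within distance $2(c_*+\varepsilon)$ of it. By maximality the deleted set is not a cluster, so its mass is below $N\rho(z)$. The selected points thus have total mass at least $e^{-L}/(2N)$.

Their balls of radius $c_*+\varepsilon$ are disjoint, so for some selected $z$ the ball has mass at most $2Ne^L\rho(z)$. Lemma 3 gives $\rho(z)\ge e^{-KL^4}$. In this case take $B=\{z\}$, $\tau=\delta_z$ and $X'=Y'=z$.

We may now assume that $\rho(T_1)\ge e^{-L}/2\ge e^{-2L}$. Write $\mu=\rho_{T_1}$.

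*Step 2: smoothing.* Among 1-Lipschitz functions on the support of $\rho$, let $\phi$ maximize

$$
\lambda\mathrm E_\mu\phi-\log\mathrm E_\rho e^{\lambda\phi}.
$$

A maximizer exists because $d$ is finite there and adding a constant changes nothing. Let $\pi\propto e^{\lambda\phi}\rho$. Differentiating along segments shows that $\phi$ maximizes $\mathrm E_\mu\psi-\mathrm E_\pi\psi$ over 1-Lipschitz $\psi$. By Kantorovich–Rubinstein duality, there is a coupling $X\sim\pi$, $Y\sim\mu$ with

$$
\lambda\,\mathrm Ed(X,Y)=\lambda(\mathrm E_\mu\phi-\mathrm E_\pi\phi)=D(\mu\|\rho)-D(\mu\|\pi)-D(\pi\|\rho)\le2L.
$$

Hence $\mathrm P(d(X,Y)>\varepsilon)\le\varepsilon$.

*Step 3: a second mixture.* Apply Lemma 1 with parameter $b$ to write $\pi=\sum_wp_w\tau_w$. Take the label $W$ conditionally independent of $Y$ given $X$. By (2), the tensorization of $\rho$, and Lemma 2,

$$
aI\le a\sum_wp_wD(\tau_w\|\rho)\le I^-+\mathcal E(\pi\|\rho)\le bI+\lambda^2/8.
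$$

Let $\Gamma$ be the cluster containing $Y$, and let $\iota$ be the information density of $(\Gamma,W)$. Since $I(\Gamma;W)\le I\le\lambda^2/(8(a-b))$, (4) gives $\mathrm P(\iota>\zeta)\le\varepsilon$.

Let $F=\{d(X,Y)\le\varepsilon,\ \iota\le\zeta\}$, and fix $w$ with $\mathrm P(F|W=w)\ge1-2\varepsilon$. For each cluster $G$ in the family,

$$
q(G):=\mathrm P(F,\ \Gamma=G\,|\,W=w)\le e^\zeta\mu(G)\le R\rho(G).
$$

*Step 4: rounding.* Keep only the clusters with $q(G)\ge\varepsilon\rho(G)$. Their $q$-values sum to at least $1-3\varepsilon$. Each point of a kept cluster has mass at most $\rho(G)/N\le\varepsilon q(G)/R$. Adding points one at a time, we obtain $B_G\subset G$ with

$$
q(G)/R\le\rho(B_G)\le(1+\varepsilon)q(G)/R.
$$

Let $B=\bigcup B_G$. Then $\rho(B)\ge(1-3\varepsilon)/R\ge e^{-KL^4}$, and $\rho_B(G)\le\frac{1+\varepsilon}{1-3\varepsilon}q(G)$.

Draw $Y'\sim\rho_B$. If $Y'\in G$, draw $X'$ from the law of $X$ given $F$, $\Gamma=G$ and $W=w$. The bound on $\rho_B(G)$ gives the required bound on the law of $X'$, with $\tau=\tau_w$. Finally, $X'$ is within $\varepsilon$ of the cluster containing $Y'$, which gives the distance bound. ∎

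**Theorem 1** Let $0<\theta<1$ and $\gamma>1/\theta$. Under Assumption 1, there is a partition $\mathcal B$ of $A$ with

$$
H(\mathcal B)\le\gamma\,\mathrm{DTC}(\nu)+K(\theta,\gamma)
$$

such that, for every $B\in\mathcal B$, every $f$ difference-bounded by $(c_i)$ on $A$, and every $t\ge0$,

$$
\nu_B\big(|f-\mathrm E(f|B)|\ge t+8c_*\big)\le2\exp\big(-2(1-\theta)t^2/\sigma^2\big).\tag{6}
$$

**Proof** Scale so that $\sigma=1$, and fix $1-\theta<b<a<1-1/\gamma$. Put

$$
M=e^\varepsilon\frac{1+\varepsilon}{1-3\varepsilon},\qquad\eta=10\varepsilon+\sqrt{\frac{\log M}{2b}}.
$$

Choose $\varepsilon\le1/10$, depending only on $\theta$ and $\gamma$, so small that

$$
\eta<\frac12,\qquad b(1-2\eta)^2-2\log M\ge1-\theta,\qquad\frac{1+\varepsilon}{(1-2\varepsilon)(1-a)}\le\gamma.\tag{7}
$$

Write $\nu=\sum_wp_w\rho_w$ as in Lemma 1, with parameter $a$. Let $\iota=\log(\rho_W(X)/\nu(X))$ and $h(u)=\min\{t\ge0:\mathrm P(\iota>t)\le u\}$. Then $h$ is nonincreasing, and by (4),

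$$
\int_0^1h(u)\,du=\mathrm E\iota^+\le\frac{\mathrm{DTC}(\nu)}{1-a}+1.\tag{8}
$$

*Choosing a cell.* We remove cells from $A$ one at a time. Let $S$ be the part that remains, put $s=\nu(S)>0$, and let $h_s=h((1-2\varepsilon)s)$. By (4),

$$
\mathrm P\big(X\in S,\ \log(\varepsilon s)\le\iota\le h_s\big)\ge\varepsilon s.
$$

The interval $[\log(\varepsilon s),h_s]$ can be covered by at most $(1+h_s)/(\varepsilon^2s)$ intervals of length $\varepsilon$. Hence there are a label $w$ and a set $T\subset S$ with

$$
\rho_w(T)\ge\frac{\varepsilon^3s^2}{1+h_s}=:e^{-L},
$$

on which $\log(\rho_w/\nu)$ is finite, is at most $h_s$, and varies by at most $\varepsilon$. The next cell is the set $B\subset T$ that Lemma 4 gives for $\rho_w$.

*Entropy.* On $B$ we have $\nu\ge e^{-h_s}\rho_w$. Since $\log^4(1+y)=o(y)$ as $y\to\infty$,

$$
\log\frac1{\nu(B)}\le h_s+KL^4\le\ell(s):=(1+\varepsilon)h_s+K'\big(1+\log^4(1/s)\big),
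$$

with $K'=K'(\theta,\gamma)$. The function $\ell$ is nonincreasing. If $1=s_1>s_2>\cdots$ are the successive remaining masses, ending at $0$, then

$$
H(\mathcal B)\le\sum_m(s_m-s_{m+1})\ell(s_m)\le\int_0^1\ell(s)\,ds.
$$

By (7) and (8), this is at most $\gamma\,\mathrm{DTC}(\nu)+K(\theta,\gamma)$.

*Concentration.* We have $\nu_B\le e^\varepsilon(\rho_w)_B$. In the coupling of Lemma 4, change the law of $Y'$ to $\nu_B$ and keep the conditional law of $X'$ given $Y'$. Then $\mathrm{Law}(X')\le M\tau$ and $|f(X')-f(Y')|\le4c_*+5\varepsilon$.

Jensen's inequality and Lemma 2, applied to $\pm f$, give

$$
\lambda|\mathrm Ef(X')-\mathrm E_\tau f|\le\log M+\lambda^2/(8b)\qquad\text{for all }\lambda>0.
$$

Thus $|\mathrm Ef(X')-\mathrm E_\tau f|\le\sqrt{\log M/(2b)}$. So if $Y'$ lies in the event in (6), then $|f(X')-\mathrm E_\tau f|\ge t-\eta$. For $t\ge1/2$, Lemma 2 bounds the probability of this by

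$$
2Me^{-2b(t-\eta)^2}\le2\exp\big(-2t^2[b(1-2\eta)^2-2\log M]\big).
$$

Now (7) gives (6). For $t<1/2$, the right side of (6) exceeds $1$. ∎

**Theorem 2** Let $0<\theta<1$ and $\gamma>1/\theta$. Under Assumption 2, let $J$ be the index of the cell containing $X\sim\mathrm P$. There is a refinement $\mathcal B$ of $\{A_j\}$ such that (1) holds for every hierarchy-difference-bounded $f$, and

$$
H(\mathcal B)\le\gamma\sum_{i=1}^nH(J|X_{-i})+K(\theta,\gamma)\le\gamma n\log k+K(\theta,\gamma).
$$

**Proof** Apply Theorem 1 to each $\mathrm P_{A_j}$ with the constants $(c_{ij})_i$. Averaging (6) over all cells gives (1). By (3) with $W=J$,

$$
\sum_jp_j\mathrm{DTC}(\mathrm P_{A_j})=\sum_iH(J|X_{-i})-H(J).
$$

The entropy bound follows from $H(\mathcal B)=H(J)+H(\mathcal B|J)$ and $\gamma>1$. ∎

**Theorem 3** Let $0<\theta<1$, $k\ge2$ and $n\ge n_0(\theta)$. There are a uniform product space and a partition into at most $k$ cells with the following property. Take all $c_{ij}=1$. Every partition $\mathcal B$ for which (1) holds for all hierarchy-difference-bounded $f$ satisfies

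$$
H(\mathcal B)\ge\max\Big\{1,\frac1{1000\,\theta}\Big\}\,n\log k.
$$

**Proof** Example 1 covers $\theta\ge10^{-3}$, so let $\theta<10^{-3}$. Put $N=\lfloor n/2\rfloor$ and $q=\lfloor\log_2k\rfloor$. Choose an odd integer $m$ between $1/(28\theta^2)$ and $1/(27\theta^2)$.

*The partition.* Each coordinate is a $q\times m$ array of independent uniform signs. Group the first $2N$ coordinates into pairs $(u_l,v_l)$, and define

$$
\chi_{ls}=\operatorname{sign}\sum_{r=1}^mu_{lsr}v_{lsr},\qquad J=\Big(\prod_{l=1}^N\chi_{ls}\Big)_{s\le q},\qquad Z_{lsr}=\frac{u_{lsr}+\chi_{ls}v_{lsr}}2.
$$

The cells are the $2^q\le k$ level sets of $J$. A change of one coordinate that preserves $J$ preserves every $\chi_{ls}$. Therefore

$$
f=\sum_{l=1}^N\xi_lZ_{ls_lr_l}
$$

is hierarchy-difference-bounded for every choice of signs $\xi_l$ and indices $s_l,r_l$. Write $\bar Y=Y-\mathrm E(Y|\mathcal B)$, and let $V$ be the average of $\mathrm E\bar Z_{lsr}^2$ over all $Nqm$ triples.

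*A lower bound on $V$.* Let $S_m$ be a sum of $m$ independent signs. Hölder's inequality and $\mathrm ES_m^4\le3m^2$ give $\mathrm E|S_m|\ge\sqrt{m/3}$. Hence

$$
\mathrm EZ_{lsr}^2=\frac12\Big(1+\frac{\mathrm E|S_m|}m\Big)\ge\frac{1+3\theta}2.
$$

For independent uniform signs $e_\alpha$, Pinsker's inequality gives

$$
\sum_\alpha\mathrm E\big[\mathrm E(e_\alpha|\mathcal B)^2\big]\le2\sum_\alpha I(e_\alpha;\mathcal B)\le2H(\mathcal B).
$$

This applies to the family $(u_{lsr})$. It also applies to $(\chi_{ls}v_{lsr})$, because the array $\chi$ is independent of the array $v$. By convexity of the square,

$$
V\ge\frac{1+3\theta}2-\frac{2H(\mathcal B)}{Nqm}.\tag{9}
$$

*An upper bound on $V$.* Put $\lambda=n^{-1/4}$. By (1) and (5), each $f$ above satisfies

$$
\log\mathrm Ee^{\lambda\bar f}\le\frac{n\lambda^2}{8(1-\theta)}+O(\log n),
$$

with an absolute implied constant. Now choose all $\xi_l,s_l,r_l$ independently and uniformly. Averaging $e^{\lambda\bar f}$ over the signs gives $\prod_l\cosh(\lambda\bar Z_{ls_lr_l})$. We have $\log\cosh y\ge y^2/2-y^4/12$ and $\mathrm E\bar Z_{lsr}^4\le4$. By Jensen's inequality, the average of $\mathrm Ee^{\lambda\bar f}$ is therefore at least $\exp(N\lambda^2V/2-N\lambda^4/3)$. Comparing the two estimates,

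$$
V\le\frac1{2(1-\theta)}+O\Big(\frac{\log n}{\sqrt n}\Big)\le\frac{1+2\theta}2\qquad\text{for }n\ge n_0(\theta).
$$

Together with (9), this gives $H(\mathcal B)\ge Nqm\theta/4\ge Nq/(112\,\theta)$. Finally, $N\ge n/3$ and $q\ge\frac12\log k$. ∎

**Corollary 1** Let $0<\varepsilon,r<1$ and $n\ge n_0(r)$. Every law on $\Omega$ admits a partition into at most $Ce^{C\cdot\mathrm{TC}}$ cells, with $C=C(\varepsilon,r)$, all of which satisfy $T(rn,r)$ except one of mass below $\varepsilon$. In particular, the threshold for $n$ in [7, Theorem C] need not depend on the alphabet.

**Proof** As in [7], we first discard a few coordinates. Order the coordinates at random, and let $h_j$ be the average entropy of the $j$th given its predecessors. The sequence $(h_j)$ is nonincreasing. With $m=\lceil(1-r/4)n\rceil$,

$$
\mathrm{TC}=\sum_j(h_1-h_j)\ge\frac{rn}4(h_1-h_m).
$$

The first $m$ coordinates have average dual total correlation $\sum_{j\le m}(h_j-h_m)\le n(h_1-h_m)$. So some set $S$ of $m$ coordinates has $\mathrm{DTC}(X_S)\le4\,\mathrm{TC}/r$.

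Apply Theorem 1 to $X_S$ with $c_i=1/n$, $\theta=1/2$ and $\gamma=3$. The resulting partition has entropy $H\le12\,\mathrm{TC}/r+K$. A function $f$ that is 1-Lipschitz in the normalized Hamming metric is within $r/4$ of a function of $X_S$ with differences at most $1/n$. So on each cell, (5) applies to $f-\mathrm E(f|B)$ with $\alpha=n$ and $t_0=r/2+8/n$. At $\lambda=rn$ it gives the bound

$$
\tfrac34r^2n+8r+\log(1+4r\sqrt n),
$$

which is at most $r^2n$ for $n\ge n_0(r)$. This is $T(rn,r)$.

Finally, merge the cells of mass below $e^{-(H+1)/\varepsilon}$. Their total mass is below $\varepsilon$ by Markov's inequality, and at most $e^{(H+1)/\varepsilon}$ other cells remain. ∎

**Note 2**

■ The shift $8c_*$ in (6) can be dropped when $c_*/\sigma$ is small in terms of $\theta$ and $\gamma$, as it is for equal $c_i$ and large $n$. To see this, apply Theorem 1 with some $\theta'\in(1/\gamma,\theta)$ and recall that only $t\ge\sigma/2$ matters.

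■ Theorem 3 shows that the factor $1/\theta$ in Theorem 1 also has the right order. With McDiarmid's exact exponent, no bound of the form $Cn\log k$ is possible.

## 6 Applications in Statistical Learning Theory

Let the samples $z_1,\dots,z_n$ take values in a finite set. Let $Q(h,z)\in[0,1]$ be a loss, with empirical risk $R_n(h)=\frac1n\sum_iQ(h,z_i)$.

**Example 3** Let the sample have an arbitrary joint law $\nu$, and apply Theorem 1 with $c_i=1/n$. The partition does not depend on the loss or on the hypothesis class. For every finite class $\mathcal H$ and every cell $B$, a union bound gives, with conditional probability at least $1-\delta$,

$$
\max_{h\in\mathcal H}\big|R_n(h)-\mathrm E(R_n(h)|B)\big|\le\sqrt{\frac{\log(2|\mathcal H|/\delta)}{2(1-\theta)n}}+\frac8n.
$$

Thus $\gamma\,\mathrm{DTC}(\nu)+K$ nats of conditioning nearly restore the bound for independent samples.

**Example 4** Let the samples be i.i.d., and let an algorithm have a discrete state $J$ with $k$ values. Suppose that any replacement of one sample that preserves $J$ changes the loss of the output by at most $\beta$ at every point. As in [15], the generalization gap $f$ then has differences at most $2\beta+1/n$ within each state. By Theorem 2, with probability at least $1-\delta$,

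$$
|f-\mathrm E(f|\mathcal B)|\le\Big(2\beta+\frac1n\Big)\Big(\sqrt{\frac{n\log(2/\delta)}{2(1-\theta)}}+8\Big).
$$

If redrawing any one sample changes the state with probability at most $\alpha$, Fano's inequality gives $H(\mathcal B)\le\gamma n\alpha\log(ek/\alpha)+K$.

**Note 3** As in [2], these bounds control fluctuations around conditional means. The means themselves must be estimated separately.

## 7 Conclusion

Hierarchy-difference-bounded functions concentrate without a product partition, provided that the given partition is refined. In the worst case, recovering a fraction $1-\theta$ of McDiarmid's exponent costs entropy of order $n\log k/\theta$. We have not determined the best constant in this cost, whether the shift $8c_*$ can always be removed, or whether the partition extends to general measurable alphabets.
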